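# Portfolio optimization via eigenvector correction when the constraints depend on the data

Claude

*Autonomous unpublished manuscript*

**Abstract** Goldberg, Gurdogan and Kercheval showed that, in a one-factor model with a fixed number of observations, James-Stein shrinkage of the leading eigenvector drives the true variance of an optimized portfolio to zero as the number $p$ of securities grows. Their constraints are fixed in number and do not depend on the data. We obtain this conclusion, in probability, for $q$ pervasive factors and any number of linear constraints, computed from the same returns by an arbitrary known measurable rule. We assume at least $2q+2$ observations and constraints that leave room to diversify and hedge. Specific returns are independent, with unknown heterogeneous scales and a common, unknown, regular density. For i.i.d. Gaussian specific returns and factor returns with a density, the variance is $O_P(p^{-1/2})$, and no better rate holds for all rules. If the shape of the specific return distribution may vary across securities, no method works for all rules.

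**Keywords** eigenvector estimation · high dimension · portfolio optimization · data-dependent constraints

**Mathematics Subject Classification (2020)** 91G10 · 62H12 · 62H25

**JEL classification** C38 · G11

## 1 Introduction

The portfolio problem posed by Markowitz [14] in 1952 has two inputs, a covariance matrix and a set of constraints. Investors often compute both from one history of returns. Momentum tilts, volatility screens and neutrality to statistical clusters all put sampling error into the constraints, and the same error enters the covariance estimate.

When securities are many and observations few, error in the sample eigenvectors is especially costly. Goldberg, Gurdogan and Kercheval [6] address it in a one-factor model with James-Stein for eigenvectors (JSE), which shrinks the leading sample eigenvector toward the span of the constraint vectors. By their Theorem 4, the true variance of the resulting portfolio tends to zero, while that of the principal component (PCA) portfolio typically does not. The constraints in that theorem are deterministic, and this matters. In Section 5.1, a single constraint on one period's return gives the JSE portfolio a positive limiting variance.

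We make four contributions. The positive results all require that the constraints admit a diversified portfolio and do not block the hedging of factor risk.

First, Theorem 1 obtains vanishing variance for every measurable rule that turns returns into linear constraints. There may be several factors and any number of constraints. The rule need not be continuous, stable or symmetric, but we must be able to evaluate it on artificial data. We assume $2q+2$ observations for $q$ factors, and independent specific returns whose regular densities agree up to scale. Neither the density nor the scales are known, and the density is not restricted to a parametric family.

Second, Theorem 2 retains the distribution-free, one-factor setting of [6]. It covers a fixed number of well-conditioned constraint vectors that are sums of terms, each of which ignores some date. Deterministic constraints are a special case, and there our estimate is asymptotically parallel to JSE.

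Third, Theorems 3 and 4 find the worst-case rate for i.i.d. Gaussian specific returns and factor returns with a density. It is $p^{-1/2}$, although the true minimum variance is $O_P(1/p)$.

Fourth, Theorem 5 shows that the distributional assumptions of [6] are too weak for any method to handle all rules. So Theorem 1 needs some added restriction on specific returns, and Theorem 2 needs some restriction on the rule.

Section 2 reviews related work. Section 3 describes the problem and the construction, and Section 4 states the guarantees. Section 5 gives the examples and lower bounds, and Section 6 concludes. Proofs are in Section 7.

## 2 Financial and statistical context

### 2.1 James-Stein for eigenvectors

Goldberg, Papanicolaou and Shkolnik [8] introduced the optimization bias and corrected it for the fully invested minimum variance portfolio. Shkolnik [18] and Goldberg and Kercheval [7] explained the correction as James-Stein shrinkage. Gurdogan and Kercheval [9] allowed a target subspace, and [6] tied that subspace to the constraints. The oracle of [6, 9], a projection of the true loadings onto an observable subspace, is also what we estimate.

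Several factors are treated by Gurdogan and Shkolnik [10], Shkolnik et al. [19], and Yoon and Jung [22]. In 2026, Seong, Hong and Jung [17] developed the proportional regime. The targets in these works have fixed dimension. They are deterministic, apart from particular statistics such as an estimated mean or other sample eigenvectors.

### 2.2 Estimation after selection

Adding noise to data creates an artificial holdout sample; see Tian [21], Oliveira, Lei and Tibshirani [15], and Leiner et al. [13]. Our Gaussian split is a rescaling of theirs. A split evaluates the choice that a rule makes on perturbed data. An investor must satisfy the constraints chosen on the actual data, and such targets are not always estimable, as Feldman et al. [5] show in a different model.

We pass from perturbed to actual data by repeated projection. The accompanying potential argument is familiar from the randomized Kaczmarz method [20] and from multicalibration [11]. Our non-Gaussian split alters $o(\sqrt p)$ rows without detection, the scale that also governs sample amplification [1].

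### 2.3 Identification and averaging

We identify the unknown density with the method of Kotlarski [12], using analyticity as Evdokimov and White [4] do. Theorem 5 builds on the fact, used by Robbins [16], that a binomial mixture reveals only finitely many moments. Theorem 3 was suggested by the bounds of Eldan [3] and El Alaoui and Montanari [2] on posterior covariance at a random signal strength. Its treatment of the unknown variance is Le Cam's discretization device.

## 3 The optimization problem and a prescription

### 3.1 Constrained optimization

Returns to $p$ securities follow $r=Bf+z$, where $B$ is a $p\times q$ matrix of loadings. As in [6], means are zero. The true variance of a portfolio $w$ is

$$\mathcal V(w)=w^\top\Sigma w,\qquad \Sigma=B\,\mathrm{Cov}(f)B^\top+\Omega,\qquad \Omega=\mathrm{Cov}(z).$$

Observations $r_1,\dots,r_n$ form the columns of $Y=BF^\top+Z$. The integers $n>q$ are fixed and known, and $p\to\infty$.

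A *rule* is, for each $p$, a known Borel map $Y\mapsto(C(Y),a(Y))$. Here $C$ is a $p\times k$ matrix of full column rank and $0\ne a\in\mathbb R^k$. The number $k<p$ may depend on $p$ and $Y$. Given an estimate $\hat\Sigma$, the investor holds

$$\hat w=\arg\min\{w^\top\hat\Sigma w:\ C(Y)^\top w=a(Y)\}.\tag{1}$$

Let the columns of $H$ be the $q$ leading unit eigenvectors of $S=YY^\top/n$, chosen measurably. Let $\ell^2$ be the average of the next $n-q$ eigenvalues, and put $\hat\delta^2=n\ell^2/p$. A subscript $C$ denotes orthogonal projection onto the column space of $C$. Set

$$w_0=C(C^\top C)^{-1}a,\qquad N=H-H_C,\qquad U=\mathrm{span}(w_0,H_C,N).$$

Thus $w_0$ is the shortest feasible portfolio, and the columns of $N$ are hedges that preserve feasibility. Write $\Pi=\Pi(Y)$ for the orthogonal projection onto $U$. Its rank is at most $d=2q+1$, however large $k$ may be.

When $q=1$, we write $\beta$ for $B$, $h$ for $H$, and $\lambda^2$ for the leading eigenvalue of $S$. We put $b=\beta/|\beta|$ and $\sigma^2=\mathrm{Var}(f)$, and take $\langle h,b\rangle\ge0$.

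### 3.2 A covariance estimate adapted to the rule

Let $F_1$ be the top $q\times q$ block of $F$. We remove the ambiguity of scale and rotation by writing

$$Y=LX^\top+Z,\qquad L=BF_1^\top,\qquad X=FF_1^{-1}.$$

The top block of $X$ is the identity, so the first $q$ columns of $Y$ equal $L$ plus noise. Let $\hat X$ be the basis of the leading right singular subspace of $Y$ with the same normalization. If there is no such basis, take $\hat X=(I,0)^\top$.

From a $p\times q$ statistic $T(Y)$, we form

$$\hat L=\Pi(Y)T(Y),\qquad \hat\Sigma=\hat L\,(\hat X^\top\hat X/n)\,\hat L^\top+\hat\delta^2I.\tag{2}$$

The relevant error is the Frobenius norm $\Delta=\|\hat L-\Pi(Y)L\|_F$.

### 3.3 Repeated splitting

A *split* is a randomized map from $Y$ to a perturbed data set $\tilde Y$ and a $p\times q$ matrix $W$. We want $W$ to be nearly unbiased for $L$ given $\tilde Y$.

The Gaussian version is explicit. Let $J=\lceil\sqrt p\rceil$, $s^2=1/(J+1)$ and $c^2=1-s^2$. Round $\hat\delta$ up to a multiple $\delta'$ of $p^{-1/2}$, and hold it fixed. For a $p\times n$ matrix $\Xi$ of independent standard normals, put

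$$\tilde Y=cY+s\delta'\Xi,\qquad W=\text{the first $q$ columns of }Y-(c/s)\delta'\Xi.$$

Let $T_0(y)$ be the first $q$ columns of $y$, and define

$$T_{m+1}(y)=E\big[c^{-1}(I-\Pi(\tilde Y))T_m(\tilde Y)+\Pi(\tilde Y)W\ \big|\ Y=y\big],\qquad T=\frac1J\sum_{m=0}^{J-1}T_m.\tag{3}$$

The expectation is over $\Xi$ alone.

When the density and scales are unknown, we instead replace a few rows of $Y$ with artificial ones and build $W$ from the rows removed. Section 7.3 constructs this split. It relies on a compactness argument and has no closed form.

## 4 Vanishing variance under data-dependent constraints

### 4.1 Standing assumptions

**A1.** The $n$ pairs $(f,z)$ are i.i.d. The vectors $f$ and $z$ are uncorrelated, with mean zero and finite variances, and $F_1$ is invertible almost surely.

**A2.** The entries of $B$ are bounded uniformly in $p$, and the least eigenvalue of $B^\top B/p$ is bounded away from zero for large $p$. The models need not be nested.

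**A3.** $|w_0|^2=O_P(1/p)$.

**A4.** $N^\top B$ is invertible with probability tending to one, and $\|(N^\top B)^{-1}\|=O_P(p^{-1/2})$.

A3 says that diversification is feasible, and A4 says that the available hedges retain exposure to the factors. Both hold under the hypotheses of [6, Theorem 4]. There, A3 follows from equation (64), and Propositions 1 and 4 show that $\langle N,b\rangle$ has a positive limit.

We consider three conditions on specific returns. Call a density $g$ *regular* if:

- it has mean zero, variance one and a finite moment of some order above two;
- it is positive, and $\log g$ is locally Lipschitz with derivative of at most polynomial growth.

The standardized normal, Laplace and logistic densities are regular, as are Student densities with more than two degrees of freedom.

**N1.** $q=1$, $\|\Omega\|=o(p)$, and $Z^\top Z/p\to\delta^2I$ in probability for some $\delta>0$.

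**N2.** $Z$ is independent of $F$, and $z_{it}=\delta_i\varepsilon_{it}$. The $\delta_i$ lie in a compact subset of $(0,\infty)$, and the $\varepsilon_{it}$ are i.i.d. with a regular density $g$.

**N3.** N2 holds with $g$ normal and all $\delta_i=\delta$, and $f$ has a density.

The properties in N1 are among those that [6] draws from its standing assumptions. The investor knows none of the bounds, scales or densities above.

### 4.2 Variance and the optimization bias

Suppose $q=1$, and let $\alpha=w_0/|w_0|$. For a unit vector $v\in U$ with $\langle v,N\rangle\neq0$, the vector $v-v_C$ is a multiple of $N$. The optimization bias of [6, Definition 1] therefore reduces to

$$\mathcal E_p(v)=\langle b,\alpha\rangle-\langle b,N\rangle\frac{\langle v,\alpha\rangle}{\langle v,N\rangle}.\tag{4}$$

**Proposition 1** *Assume A1–A4 and one of N1–N3. If $\Delta=o_P(\sqrt p)$, the portfolio defined by (1) and (2) satisfies*

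$$\mathcal V(\hat w)=O_P\Big(\frac{1+\|\Omega\|+\Delta^2}{p}\Big).$$

*If $q=1$ and $v=\hat L/|\hat L|$, then $\mathcal E_p(v)$ and the angle between the lines through $v$ and $\Pi b$ are $O_P(\Delta/\sqrt p)$.*

The line through $\Pi b$ is the closest line to $b$ in $U$, and $U$ contains both $h$ and $h^{\rm JSE}$. So $v$ is asymptotically at least as accurate as PCA and JSE.

### 4.3 Arbitrary rules

The following is our main result.

**Theorem 1** *Let $n\ge2q+2$. For every rule there is a statistic $T$, depending only on the rule and on $n,p,q$, such that $\Delta=o_P(\sqrt p)$ in every model satisfying A1, A2 and N2. If A3 and A4 also hold, then*

$$\mathcal V(\hat w)\to0\quad\text{in probability},$$

*and, when $q=1$, the optimization bias tends to zero in probability. If $g$ is known, $n\ge q+1$ suffices.*

In particular, $\mathcal V(\hat w)/\mathcal V(w')\to0$ in probability for any competitor with $1/\mathcal V(w')=O_P(1)$. Examples of such competitors are PCA in the cases covered by [6, Theorem 4], and JSE in Section 5.1.

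### 4.4 A distribution-free class of rules

**Theorem 2** *Assume A1–A4 and N1. Let $k$ be fixed, with $\|(C^\top C/p)^{-1}\|=O_P(1)$. Suppose*

$$C=C^{(1)}+\dots+C^{(n)},$$

*where $C^{(t)}$ is a known measurable function of the observations other than $r_t$, and $\|C^{(t)}\|=O_P(\sqrt p)$. Then there is a statistic $T$ with $\Delta=o_P(\sqrt p)$. The true variance and the optimization bias tend to zero in probability.*

Every polynomial in $Y$ of degree less than $n$ is a sum of terms that each omit a date. Deterministic $C$ is covered, so we recover the in-probability conclusions of [6, Theorem 4]. In that setting $\hat L$ is asymptotically parallel to $h^{\rm JSE}$, by Proposition 1 and [6, Proposition 5].

### 4.5 The Gaussian rate

**Theorem 3** *Assume A1, A2 and N3. For every rule, the statistic (3) satisfies $\Delta^2=O_P(\sqrt p)$. If A3 and A4 also hold, then $\mathcal V(\hat w)=O_P(p^{-1/2})$.*

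## 5 Examples

### 5.1 JSE can fail with one constraint

Assume A1, A2 and N3, with $q=1$, $\delta=1$ and $|\beta|^2/p\to1$. Impose only $r_1^\top w=1$. Lemma 1 below gives $\langle h,\alpha\rangle\to\gamma$, $\langle b,\alpha\rangle\to\psi\gamma$ and $\langle b,N\rangle\to\psi(1-\gamma^2)$, where

$$\psi^2=\frac{|F|^2}{|F|^2+1},\qquad \gamma^2=\frac{(|F|^2+1)f_1^2}{|F|^2(f_1^2+1)}.$$

Almost surely $0<\gamma^2<1$ and $\gamma^2\ne\psi^2$. In particular, A3 and A4 hold.

The JSE vector is proportional to $h_C+(1-c^{\rm JSE})N$, with $c^{\rm JSE}=\ell^2/(\lambda^2|N|^2)$. Its inner products with $\alpha$ and $N$, before normalization, tend to $\gamma$ and $\psi^2-\gamma^2$. By (4),

$$\mathcal E_p(h^{\rm JSE})\to\mathcal E_\infty=\frac{\psi\gamma(\psi^2-1)}{\psi^2-\gamma^2}\ne0.$$

The algebraic formula for the optimized weights [6, equation (130)] now gives $\mathcal V(w^{\rm JSE})\to\sigma^2\mathcal E_\infty^2/(f_1^2+1)>0$.

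### 5.2 The Gaussian rate is sharp

A *method* for a rule is any sequence of measurable maps from $Y$ to a feasible portfolio $w(Y)$. It need not use a covariance estimate.

**Theorem 4** *Assume A1 and N3, with $q=1$ and $\delta=1$. There are a rule and a constant $c_*>0$ with the following property. For every method, some sequence of loadings satisfies A2–A4 and*

$$\liminf_{p\to\infty}P\big(\mathcal V(w(Y))\ge c_*p^{-1/2}\big)\ge c_*.$$

This rule fixes the holdings of $\lfloor\sqrt{p/2}\rfloor$ securities. Its true minimum variance is $O_P(1/p)$, as one sees by taking $\hat L=\Pi L$ in Proposition 1.

### 5.3 No distribution-free method handles every rule

**Theorem 5** *Let $q=1$ and $n\ge2$. There is a rule with a single constraint such that, for every method, $\mathcal V(w(Y))$ fails to tend to zero in probability in some nested model satisfying A1–A4 and N1. In that model, specific returns are independent of one another and of the factor, have bounded fourth moments, and have regular densities after standardization.*

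The only part of N2 that fails is the requirement that the standardized densities coincide.

## 6 Conclusion

Under A1–A4 and N2, a fixed sample of $2q+2$ observations is enough to remove factor risk asymptotically, even when the constraints are an arbitrary function of that sample. The reason is that only the projection of the loadings onto a space of dimension at most $2q+1$ must be estimated, and repeated splitting estimates it however it was selected.

Our limits are in probability, and we have not extended the almost sure statements of [6]. Theorem 1 provides no rate, and we make no claim about performance at a particular $p$. Rates for non-Gaussian returns, and arbitrary rules with correlated specific returns, are natural next questions.

## 7 Appendix: Proofs

### 7.1 Lemmas

The first lemma is a standard calculation; compare [6, Section 7.2].

**Lemma 1** *Assume A1, A2 and N1, and let $\psi_p^2=|\beta|^2|F|^2/(|\beta|^2|F|^2+p\delta^2)$. In probability, $\hat X\to X$, $(\lambda^2-\ell^2)/\lambda^2-\psi_p^2\to0$, and $\langle b,y\rangle-\psi_p\langle h,y\rangle\to0$ uniformly over unit vectors $y$ in the column space of $Y$.*

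*Proof.* Since $E|Z^\top b|^2\le n\|\Omega\|=o(p)$, we have

$$Y^\top b=|\beta|F+o_P(\sqrt p),\qquad Y^\top Y=|\beta|^2FF^\top+p\delta^2I+o_P(p).$$

The eigenvalue statement follows, and the right singular vector $\chi$ paired with $h$ tends to $F/|F|$. A unit vector $y=Yx$ has $|x|=O_P(p^{-1/2})$ uniformly. Now compare $\langle b,y\rangle=|\beta|\langle F,x\rangle+o_P(1)$ with $\langle h,y\rangle=|Y\chi|\langle\chi,x\rangle$. □

**Lemma 2** *Fix $L$ with $\|L\|_F\le\rho$. Suppose a split satisfies $E\|\Pi(\tilde Y)(W-L)\|_F^2\le\eta$, and the laws of $Y$ and $\tilde Y$ are within $\kappa$ in total variation. Let $[\,\cdot\,]_\rho$ denote projection onto the Frobenius ball of radius $\rho$. Define $T_0=0$ and*

$$T_{m+1}(y)=E\Big(\big[(I-\Pi(\tilde Y))T_m(\tilde Y)+\Pi(\tilde Y)W\big]_\rho\ \Big|\ Y=y\Big).$$

*Then $T=J^{-1}\sum_{m<J}T_m$ satisfies $E\Delta^2\le\rho^2/J+4\rho^2\kappa+\eta$.*

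*Proof.* Let $R_m=E\|T_m(Y)-L\|_F^2$ and $R_m'=E\|\Pi(Y)(T_m(Y)-L)\|_F^2$. Projection onto the ball does not increase distance to $L$. By Jensen's inequality and orthogonality,

$$R_{m+1}\le E\|(I-\Pi(\tilde Y))(T_m(\tilde Y)-L)\|_F^2+\eta.$$

The integrand lies in $[0,4\rho^2]$, so replacing $\tilde Y$ by $Y$ costs at most $4\rho^2\kappa$. Hence $R_{m+1}\le R_m-R_m'+4\rho^2\kappa+\eta$. Sum over $m<J$, and use $R_0\le\rho^2$ and $E\Delta^2\le J^{-1}\sum R'_m$. □

In the next two lemmas, $X$ is an $n\times q$ matrix with top block $I$, and $\varepsilon\in\mathbb R^n$ has i.i.d. entries with regular density $g$ and characteristic function $\varphi$. For $\tau=(\theta,\delta)\in\mathbb R^q\times(0,\infty)$, let $g_\tau$ be the density of $X\theta+\delta\varepsilon$.

**Lemma 3** *Let $n>q$, and let $\mathcal T\subset\mathbb R^q\times(0,\infty)$ be compact. The functions $\tau\mapsto\int\Psi g_\tau$, for bounded continuous $\Psi$, are dense in the continuous functions on $\mathcal T$.*

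*Proof.* By the Hahn–Banach and Riesz theorems, it suffices to show that a finite signed measure $\mu$ annihilating these functions is zero. With $\Phi(u)=\prod_t\varphi(u_t)$, such a measure satisfies

$$\int e^{i\langle X^\top u,\theta\rangle}\Phi(\delta u)\,d\mu=0\qquad(u\in\mathbb R^n).\tag{5}$$

Fix $\xi\in\mathbb R^q$. Choose $u^0\ne0$ with $X^\top u^0=0$, and $u^1$ with $X^\top u^1=\xi$. Let $\mu_m$ be the $\delta$-marginal of $\langle\xi,\theta\rangle^m\mu$. We show by induction on $m\ge0$ that $\mu_m=0$.

Suppose $\mu_l=0$ for $l<m$, and put $u=xu^0+su^1$ in (5). By the induction hypothesis, we may subtract from $e^{is\langle\xi,\theta\rangle}$ its Taylor terms of degree below $m$. Dividing by $s^m$ and letting $s\to0$ gives

$$\int\Phi(\delta xu^0)\,d\mu_m(\delta)=0\qquad(x\in\mathbb R).$$

So the $\mu_m$-mixture of the laws of $\delta\zeta$ vanishes, where $\zeta=\langle u^0,\varepsilon\rangle\ne0$ almost surely. Integrating $|\cdot|^{it}$ against this mixture gives

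$$E|\zeta|^{it}\int\delta^{it}\,d\mu_m=0.$$

The first factor is nonzero for small real $t$, and the second is entire in $t$. The second therefore vanishes identically, and $\mu_m=0$ by Fourier uniqueness in $\log\delta$.

Summing the exponential series now gives $\int e^{i\langle\xi,\theta\rangle+it\delta}d\mu=0$ for all $\xi,t$. Thus $\mu=0$. □

**Lemma 4** *Let $\mu$ be a compactly supported probability measure on $\mathbb R^q\times(0,\infty)$ with $\int\theta\theta^\top d\mu$ invertible. Among such triples $(X,g,\mu)$, the mixture $\int g_\tau\,d\mu$ determines $X$ if $n>q$. It also determines $g$ if $n\ge2q+2$.*

*Proof.* Let $y=X\theta+\delta\varepsilon$, with $(\theta,\delta)\sim\mu$ independent of $\varepsilon$. Then

$$Eyy^\top=XE[\theta\theta^\top]X^\top+E[\delta^2]I.$$

The eigenspace of the least eigenvalue is $\ker X^\top$. This determines the column space of $X$, and hence $X$.

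Now let $n\ge2q+2$, and mark with bars a second triple having the same mixture. Choose nonzero $u^1,u^2\in\ker X^\top$ supported on dates $\{1,\dots,q+1\}$ and $\{q+2,\dots,2q+2\}$, respectively. Then $\langle u^l,y\rangle=\delta\zeta_l$, where $\delta,\zeta_1,\zeta_2$ are independent.

*The law of $\delta$.* Put $A(s)=E\delta^{is}$. For small real $s,t$, the mixture determines

$$\frac{E\big[|\delta\zeta_1|^{is}|\delta\zeta_2|^{it}\big]}{E|\delta\zeta_1|^{is}\,E|\delta\zeta_2|^{it}}=\frac{A(s+t)}{A(s)A(t)}.$$

The ratio of the two versions of $A$ is therefore continuous and multiplicative near zero. It is also Hermitian, so it equals $\kappa^{is}$ for some $\kappa>0$. Replace $(\bar\delta,\bar\varepsilon)$ by $(\bar\delta/\kappa,\kappa\bar\varepsilon)$. The two versions of $A$ then agree near zero, and so do the two versions of $E|\zeta_2|^{is}$.

*Conditioning on $\delta$.* For $u$ supported on the first $q+1$ dates,

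$$E\big[e^{i\langle u,y\rangle}|\delta\zeta_2|^{is}\big]=E\big[e^{i\langle u,y\rangle}\delta^{is}\big]\,E|\zeta_2|^{is}.$$

The first factor on the right thus agrees in the two models for small $s$. Being entire in $s$, it agrees for all $s$. Hence $(y_1,\dots,y_{q+1},\delta)$ has the same law in both models. Conditioning on a suitable value $\delta_0$ gives

$$G(X^\top u)\prod_t\varphi(\delta_0u_t)=\bar G(X^\top u)\prod_t\bar\varphi(\delta_0u_t)\tag{6}$$

for all such $u$. Here $G,\bar G$ are characteristic functions of bounded random vectors, and bars still mark the second model.

*The law of $\varepsilon$.* Near zero, let $K(x)=\log(\bar\varphi(\delta_0x)/\varphi(\delta_0x))$. Then $K(0)=K'(0)=0$, since both means vanish. By (6), $\sum_tK(u_t)$ is locally constant in the direction $u^1$, so $\sum_tu^1_tK'(u_t)=0$. Take $u$ supported on one date with $u^1_t\ne0$. This shows that $K=0$ near zero.

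Next take $u=(x,0,\dots,0)$ in (6). The entire functions $G(x,0,\dots,0)$ and $\bar G(x,0,\dots,0)$ agree near zero, hence everywhere, and their zeros are isolated. By continuity, $\varphi=\bar\varphi$ everywhere. Both original densities have variance one, so $\kappa=1$ and $g=\bar g$. □

For the last lemma, fix a set $\mathcal X\subset\{\pm1\}^m$ with at least $e^{m/8}$ elements and pairwise Hamming distances at least $m/4$. Greedy packing and Hoeffding's inequality provide one.

**Lemma 5** *Let $x$ be uniform on $\mathcal X$, and let $\xi\sim N(0,I_m)$ be independent of $x$. Let $M(u)$ be the largest posterior probability of an element of $\mathcal X$ given $\sqrt u\,x+\xi$. For large $m$,*

$$\int_{1/100}^{8}P\big(\tfrac13\le M(u)\le\tfrac23\big)\,du\ge\frac1{100m}.$$

*Proof.* The mean $EM(u)$ is the success probability of the optimal decoder. A union bound gives $EM(8)\ge1-2^me^{-m}$. The mutual information is at most $um/2$, so Fano's inequality gives $EM(1/100)\le0.04+o(1)$. With probability at least $2/3$, therefore,

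$$M(1/100)\le\tfrac13,\qquad M(8)\ge\tfrac23,\qquad|\xi|\le2\sqrt m.$$

On this event, the log-weight $u\langle x',x\rangle+\sqrt u\langle x',\xi\rangle$ of each $x'\in\mathcal X$ is $11m$-Lipschitz on $[1/100,8]$. So $M$ is $22m$-Lipschitz, and it lies in $[1/3,2/3]$ on a set of length at least $1/(66m)$. Apply Fubini's theorem. □

### 7.2 Proof of Proposition 1

We have $\hat\delta^2\le\|Y\|_F^2/p=O_P(1)$, and $\hat\delta>0$ with probability tending to one.

A feasible portfolio has the form $w=w_0+w'$ with $w'\perp C$. Since $U$ is the sum of a subspace of $C$ containing $w_0$ and a subspace of $C^\perp$, the portfolio $\Pi w$ is also feasible. It is no longer than $w$, and $\hat L^\top\Pi w=\hat L^\top w$. Hence $\hat w\in U$.

The columns of $N$ lie in $U$ and $\|N\|\le1$, so $\|\hat L^\top N-F_1B^\top N\|\le\Delta$. By A4, $\|(\hat L^\top N)^{-1}\|=O_P(p^{-1/2})$. The portfolio

$$w_*=w_0-N(\hat L^\top N)^{-1}\hat L^\top w_0$$

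is feasible and has $\hat L^\top w_*=0$. By A2 and A3, $|w_*|^2=O_P(1/p)$. Since $\hat X^\top\hat X\succeq I$, optimality gives

$$n^{-1}|\hat L^\top\hat w|^2+\hat\delta^2|\hat w|^2\le\hat\delta^2|w_*|^2.$$

Thus $|\hat w|\le|w_*|$. Because $\hat w\in U$,

$$|L^\top\hat w|\le|\hat L^\top\hat w|+\Delta|\hat w|\le(\sqrt n\,\hat\delta+\Delta)|w_*|.$$

The variance bound follows from $B^\top\hat w=F_1^{-1}L^\top\hat w$.

Let $q=1$. By A4, $1/|\Pi L|\le1/|\langle L,N\rangle|=O_P(p^{-1/2})$, which gives the bound on the angle. Replacing $L$ by $\hat L$ changes $\langle L,\alpha\rangle$ and $\langle L,N\rangle$ by at most $\Delta$. Their ratio, which equals $\langle b,\alpha\rangle/\langle b,N\rangle$, changes by $O_P(\Delta/\sqrt p)$. Now use (4). □

### 7.3 Proof of Theorem 1

**Step 1: compact classes.** For each large integer $j$, let

$$\mathcal T_j=\{(\theta,\delta):|\theta|\le j,\ 1/j\le\delta\le j\}.$$

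Let $\mathcal G_j$ consist of the regular densities with $\int|x|^{2+1/j}g\le j$ and $|(\log g)'(x)|\le j(1+|x|)^j$ almost everywhere. Each regular density belongs to $\mathcal G_j$ for all large $j$.

The class $\mathcal G_j$ is compact under locally uniform convergence. Indeed, the log-densities are equi-Lipschitz on compact sets. They are uniformly bounded at zero, because $[-2,2]$ has mass between $3/4$ and $1$. The Arzelà–Ascoli theorem applies, and uniform integrability and Fatou's lemma preserve the remaining conditions. If $g$ is known, take $\mathcal G_j=\{g\}$ instead.

Let $\mathcal K_j$ be the compact set of triples $(X,g,\mu)$ in which:

- $X$ has top block $I$ and $\|X\|\le j$;
- $g\in\mathcal G_j$;
- $\mu$ is a probability measure on $\mathcal T_j$ with $\int\theta\theta^\top d\mu\succeq I/j$.

Metrize weak convergence on $\mathbb R^n$ by $\mathrm{dist}(P,P')=\sum_{l\ge1}2^{-l}|\int\phi_l\,d(P-P')|$, for suitable continuous $\phi_l$ bounded by one. The density $g_\tau$ is continuous in $(X,g,\tau)$, locally uniformly and, by Scheffé's lemma, in $L^1$. So the mixtures arising from $\mathcal K_j$ form a compact set $\mathcal M_j$. By Lemma 4 and compactness, $(X,g)$ is a continuous function of the mixture on $\mathcal M_j$. When $g$ is known, this requires only $n>q$.

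**Step 2: an approximately unbiased kernel.** Choose a closed ball $D\subset\mathbb R^n$ whose complement has mass at most $j^{-4}$ under all these densities $g_\tau$. Let $Q$ be the uniform density on $D$. The densities $g_\tau$ have a common positive lower bound on $D$.

Fix $P\in\mathcal M_j$, and with it $(X,g)$. By the Stone–Weierstrass theorem, $\theta g_\tau(y)$ is a uniform limit on $D\times\mathcal T_j$ of finite sums of products of a function of $y$ and a function of $\tau$. Approximate the latter by Lemma 3. This gives a bounded continuous $\Psi:D\times\mathbb R^n\to\mathbb R^q$ with

$$\Big|Q(y)\int\Psi(y,y')g_\tau(y')\,dy'-\theta g_\tau(y)\Big|<\frac{g_\tau(y)}j\qquad(y\in D,\ \tau\in\mathcal T_j).\tag{7}$$

By continuity, the same $\Psi$ satisfies (7) for every mixture in $\mathcal M_j$ within some distance $3r(P)>0$ of $P$.

Cover $\mathcal M_j$ by finitely many balls with centers $P_l$ and radii $r(P_l)$. To any probability measure $\hat P$, assign the kernel $\Psi_{\hat P}$ of the first center with $\mathrm{dist}(\hat P,P_l)\le2r(P_l)$, or zero if there is none.

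Choose $M_j\ge j$, increasing in $j$, that bounds all these kernels, all $1/r(P_l)$, and all ratios $Q/g_\tau$. By the triangle inequality, $\Psi_{\hat P}$ satisfies (7) for every $P\in\mathcal M_j$ with $\mathrm{dist}(\hat P,P)\le1/M_j$.

**Step 3: the split.** For large $p$, let $j=j_p$ be the largest index with $M_j\le\log p$. Then $j_p\to\infty$. Put $M=M_j$ and $\omega=p^{-3/4}$.

Independently for each row $Y_i$, draw $I_i\sim\mathrm{Bernoulli}(\omega)$. Let $\tilde Y_i$ be a fresh draw from $Q$ if $I_i=1$, and let $\tilde Y_i=Y_i$ otherwise. Let $\hat P$ be the empirical law of the rows of $\tilde Y$. Set

$$W_i=\omega^{-1}\Psi_{\hat P}(\tilde Y_i,Y_i)\ \text{ if }I_i=1,\qquad W_i=0\ \text{ otherwise}.$$

This construction uses no unknown parameter.

Condition on $F$. Let $\theta_i$ be the rows of $L$, and let $\mu_p$ be the empirical law of $\tau_i=(\theta_i,\delta_i)$. By A1, A2 and N2, $(X,g,\mu_p)\in\mathcal K_j$ for all large $p$. Call its mixture $P_p$.

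The rows $Y_i$ are independent with densities $g_i=g_{\tau_i}$. The rows $\tilde Y_i$ are independent with densities $\tilde g_i=(1-\omega)g_i+\omega Q$. The chi-squared divergence of $\tilde g_i$ from $g_i$ is at most $\omega^2M$. The total variation distance between the laws of $Y$ and $\tilde Y$ is therefore

$$\kappa\le\big((1+\omega^2M)^p-1\big)^{1/2}=O\big(p^{-1/4}\sqrt{\log p}\big).\tag{8}$$

**Step 4: the error of the split.** We have $E\,\mathrm{dist}(\hat P,P_p)\le p^{-1/2}+2\omega\le3p^{-1/2}$. So (7) holds for $\Psi_{\hat P}$ outside an event, determined by $\tilde Y$, of probability at most $3M/\sqrt p$.

Given $\tilde Y$, the kernel is fixed and the pairs $(I_i,Y_i)$ are independent. Moreover,

$$P(I_i=1\mid\tilde Y)=\omega Q(\tilde Y_i)/\tilde g_i(\tilde Y_i)\le2\omega M,$$

and, given also $I_i=1$, the row $Y_i$ has density $g_i$. Hence $E(|W_i|^2\mid\tilde Y)\le2M^3/\omega$. For $\tilde Y_i\in D$,

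$$E(W_i\mid\tilde Y)=\frac{Q(\tilde Y_i)}{\tilde g_i(\tilde Y_i)}\int\Psi_{\hat P}(\tilde Y_i,y')g_i(y')\,dy'.$$

We bound the bias $|E(W_i\mid\tilde Y)-\theta_i|$ in three cases.

- If (7) holds and $\tilde Y_i\in D$, the bias is at most $2/j+2j\omega M\le3/j$ for large $p$. Here we use $\tilde g_i\ge g_i/2$ and $|\tilde g_i-g_i|\le\omega Mg_i$.
- If $\tilde Y_i\notin D$, which has probability at most $j^{-4}$, then $W_i=0$ and the bias is at most $j$.
- In every case, the bias is at most $2M^2+j\le3M^2$.

By conditional independence, the centered part of $W$ contributes $\sum_i\Pi_{ii}(\tilde Y)\,\mathrm{tr\,Cov}(W_i\mid\tilde Y)\le2dM^3/\omega$ after projection. Therefore

$$E\|\Pi(\tilde Y)(W-L)\|_F^2\le p\Big(\frac{10}{j^2}+\frac{27M^5}{\sqrt p}\Big)+2dM^3p^{3/4}=o(p).\tag{9}$$

Apply Lemma 2 with $\rho=j\sqrt p$ and $J=\lceil p^{1/4}\rceil$. Since $j\le\log p$, (8) and (9) give $E(\Delta^2\mid F)=o(p)$ for almost every $F$. By dominated convergence of conditional probabilities, $\Delta=o_P(\sqrt p)$. Proposition 1 completes the proof. □

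### 7.4 Proof of Theorem 2

Let $x$ be a function of the observations other than $r_t$, with $|x|=O_P(\sqrt p)$. It is independent of $z_t$, so the conditional Chebyshev inequality gives $\langle z_t,x\rangle=O_P(\|\Omega\|^{1/2}\sqrt p)=o_P(p)$. Also $r_t=X_tL+z_t$, and $\hat X_t\to X_t\ne0$ by Lemma 1. Thus

$$\langle r_t,x\rangle/\hat X_t=\langle L,x\rangle+o_P(p).$$

This applies to each column of $C^{(t)}$, and to each $r_s$ with $s\ne t$. The vector $\sqrt p\,h$ is a combination of the $r_s$ with observable $O_P(1)$ coefficients. For $A=[C,\sqrt p\,h]$, we therefore have a statistic $\hat m=A^\top L+o_P(p)$.

By A4, $|h-h_C|\ge|\langle N,b\rangle|$ is bounded away from zero in probability. With the assumptions on $C$, this gives $\|A(A^\top A)^{-1}\|=O_P(p^{-1/2})$. So $T=A(A^\top A)^{-1}\hat m$ is within $o_P(\sqrt p)$ of the projection of $L$ onto the column space of $A$. That space contains $U$, whence $\Delta=o_P(\sqrt p)$. Apply Proposition 1. □

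### 7.5 Proof of Theorem 3

First suppose $\delta'=\delta$. Write $F=e^xF^\circ$ with $\|F^\circ\|_F=1$, and condition on $F^\circ$. Then $L=e^xL^\circ$ for a fixed $L^\circ$. At parameter $x$, let

$$R_m(x)=E\|T_m(Y)-L\|_F^2,\qquad R'_m(x)=E\|\Pi(Y)(T_m(Y)-L)\|_F^2.$$

At this parameter, $\tilde Y$ has the law that $Y$ has at $x+\log c$. The matrix $W-L$ has independent $N(0,\delta^2/s^2)$ entries. It is uncorrelated with $\tilde Y$, and hence independent of it. Jensen's inequality and orthogonality give

$$R_{m+1}(x)\le c^{-2}(R_m-R_m')(x+\log c)+qd\delta^2/s^2.$$

Let bars denote integration against $\nu(dx)=\frac12e^{-|x|}dx$. Translation by $\log c$ multiplies this density by at most $c^{-1}$, and $R_m-R_m'\ge0$. Hence

$$\bar R_{m+1}\le c^{-3}(\bar R_m-\bar R'_m)+qd\delta^2(J+1).$$

Multiply by $c^{3m+3}$ and sum over $m<J$. Since $\bar R_0=pq\delta^2$ and $c^{3m}\ge e^{-3/2}$,

$$\int E_x\Delta^2\,d\nu\le\frac1J\sum_{m<J}\bar R'_m\le e^{3/2}q\delta^2\Big(\frac pJ+d(J+1)\Big)\le K\delta^2\sqrt p,$$

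where $K$ depends only on $q$.

Because $F$ has a density, the law of $x$ given $F^\circ$ has a density $\varrho$ with respect to $\nu$, and $\varrho$ does not depend on $p$. For $A>0$, Markov's inequality yields

$$P(\Delta^2>A^2\sqrt p)\le P(\varrho(x)>A)+K\delta^2/A.\tag{10}$$

This tends to zero as $A\to\infty$, uniformly in $p$ and in bounded $\delta$.

Now let $\delta$ be unknown. We have $Y^\top Y/p=F(B^\top B/p)F^\top+\delta^2I+O_P(p^{-1/2})$, so Weyl's inequality gives $\hat\delta-\delta=O_P(p^{-1/2})$. Thus $\delta'$ equals $\delta_{p,l}=(\lceil\delta\sqrt p\rceil+l)/\sqrt p$ for a random integer $l=O_P(1)$.

Fix $l$, and let $P'$ be the joint law of $(F,Y)$ with specific volatility $\delta_{p,l}$. Under $P'$, the bound (10) applies to the statistic built with $\delta_{p,l}$. The Kullback–Leibler divergence of the true law $P$ from $P'$ is $O(np(\delta-\delta_{p,l})^2)=O(1)$. For any event $\mathcal A$,

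$$P(\mathcal A)\le\frac{\mathrm{KL}(P\|P')+\log2}{\log(1/P'(\mathcal A))}.$$

So this statistic has $\Delta^2=O_P(\sqrt p)$ under $P$ as well. A union bound over any fixed finite range of $l$, together with tightness of $l$, proves the first assertion. The second follows from Proposition 1. □

### 7.6 Proof of Theorem 4

**The loadings.** Let $m=\lfloor\sqrt{p/2}\rfloor$, and form $m$ disjoint blocks of $m$ securities. Outside the blocks, set $\beta_i=1$. On block $l$, set $\beta=e+a_lx_l$. Here $e$ is the vector of ones, and the $x_l$ are independent and uniform on $\mathcal X$.

Given $(Y,F)$, the $x_l$ are independent, with posteriors

$$\pi_l(x)\propto\exp\big(a_lx^\top(Y_l-eF^\top)F\big),$$

where $Y_l$ holds the rows of block $l$. This is the posterior of Lemma 5 with $u=a_l^2|F|^2$. Call block $l$ *ambiguous* if $\max_x\pi_l(x)\in[1/3,2/3]$.

Choose $0<t_0<t_1$ with $P(t_0\le|F|^2\le t_1)\ge1/2$. Temporarily draw the $a_l^2$ independently and uniformly from $[1/(100t_1),\,8/t_0]$, with $a_l>0$. For $|F|^2\in[t_0,t_1]$, Lemma 5 shows that each block is ambiguous with probability at least $t_0/(800t_1m)$, independently of the others. So some block is ambiguous with probability at least $2c_0$, for a constant $c_0>0$. By averaging, we can fix values of the $a_l$ for which this remains true.

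**The rule.** Let $\hat F$ be the average of the rows outside the blocks, so that $\hat F-F=O_P(p^{-1/2})$. Define $\hat\pi_l$ by substituting $\hat F$ for $F$ in $\pi_l$. Select the pair $(l,x)$ maximizing $\hat\pi_l(x)(1-\hat\pi_l(x))$, breaking ties in a fixed order. Require the holdings on block $l$ to equal $x/\sqrt{mp}$.

Every sequence of loadings of this form satisfies A2. Also $|w_0|^2=1/p$, which is A3. Chi-squared tail bounds give $\max_l\|Y_l\|_F=O_P(\sqrt m)$. Hence $|h_C|\le\max_l\|Y_l\|/\|Y\|\to0$, and Lemma 1 gives A4.

**The bound.** Replacing $F$ by $\hat F$ changes the log-weights by $O_P(m/\sqrt p)=O_P(1)$, uniformly in $l$ and $x$. So there is a constant $K$ such that, with probability at least $1-c_0$, all ratios $\hat\pi_l(x)/\pi_l(x)$ lie in $[1/K,K]$. The same bounds then hold for the complementary probabilities. With probability at least $c_0$, the selected pair therefore satisfies

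$$\pi_l(x)(1-\pi_l(x))\ge2/(9K^4).$$

Condition on such a value of $(Y,F)$. For any method,

$$\beta^\top w=a_l\langle x_l,x\rangle/\sqrt{mp}+R,$$

where $R$ is independent of $x_l$. The first term equals $a_l\sqrt{m/p}$ if $x_l=x$, and is at most half that value otherwise. Whatever $R$ is, one of these two cases forces $|\beta^\top w|\ge\frac14a_l\sqrt{m/p}$.

Thus $\mathcal V(w)\ge\sigma^2m/(1600t_1p)$ with probability at least $2c_0/(9K^4)$, averaged over the loadings. For each large $p$, some choice of loadings attains at least this average. □

### 7.7 Proof of Theorem 5

**The models.** Let $f=\pm1$ with equal probabilities. For $\beta_i\in[1/4,3/4]$, let $z_{it}$ be a centered $\mathrm{Bernoulli}(\beta_i)$ variable plus a standard normal, with all these variables independent.

Index $n+2$ equally spaced points of $[1/4,3/4]$ by $l=0,\dots,n+1$. Let $\mu_0$ and $\mu_1$ put weights $2^{-n}\binom{n+1}{l}$ on the even and odd indices, respectively. By the finite difference formula, their moments agree through order $n$. Their moments of order $n+1$ differ by some $\kappa\ne0$. Draw the sequence $(\beta_i)$ i.i.d. from one of these two priors.

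Given $F=(1,\dots,1)$, a row with loading $\beta_i$ has density

$$\prod_{t=1}^n\big(\phi(y_t)+\beta_i\Upsilon(y_t)\big),\qquad\Upsilon(y)=\phi(y-1)-\phi(y),$$

where $\phi$ is the standard normal density. This is a polynomial of degree $n$ in $\beta_i$. So both priors give the same marginal density $m(y)$, while their posterior means differ by the bounded function

$$c(y)=\kappa\prod_t\Upsilon(y_t)\big/m(y).$$

**The rule.** Set $a=1$. If all column sums of $Y$ are positive, let $C_i=c(Y_i)$. Otherwise, or on the null set where that vector vanishes, let $C_i=(-1)^i$. Almost surely, for large $p$, the first case occurs exactly when $F=(1,\dots,1)$.

In both cases, the strong law gives a positive limit for $|C|^2/p$ and shows that $C^\top Y/p\to0$. In the first case this uses $\int c(y)y_t\,m(y)\,dy=0$, which holds because $\int\Upsilon=0$ and $n\ge2$. Thus $h_C\to0$. By the strong law, Fubini's theorem and Lemma 1, almost every sequence $(\beta_i)$ under either prior gives a model with all the stated properties.

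**The bound.** Suppose $F=(1,\dots,1)$ and $C_i=c(Y_i)$. Feasibility says that the two posterior means of $\beta^\top w$ differ by exactly one. Under one of the priors, then, the posterior mean has absolute value at least $1/2$. The posterior variance is at most $|w|^2/16$.

We have $\mathcal V(w)\ge(\beta^\top w)^2+|w|^2$. If $|w|^2\ge1/16$, then $\mathcal V(w)\ge1/16$. Otherwise, Chebyshev's inequality gives $|\beta^\top w|\ge1/4$ with posterior probability at least $15/16$ under that prior. The law of $Y$ given $F=(1,\dots,1)$ is the same for both priors, so

$$P_0\big(\mathcal V(w)\ge\tfrac1{16}\big)+P_1\big(\mathcal V(w)\ge\tfrac1{16}\big)\ge\tfrac{15}{16}2^{-n}-o(1).$$

If $\mathcal V(w)$ tended to zero in probability for almost every sequence under both priors, dominated convergence would contradict this inequality. □

## References

1. Axelrod, B., Garg, S., Sharan, V., Valiant, G.: Sample amplification: increasing dataset size even when learning is impossible. In: Proc. ICML (2020)
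2. El Alaoui, A., Montanari, A.: An information-theoretic view of stochastic localization. IEEE Transactions on Information Theory **68** (2022)
3. Eldan, R.: Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probability Theory and Related Fields **176** (2020)
4. Evdokimov, K., White, H.: Some extensions of a lemma of Kotlarski. Econometric Theory **28** (2012)
5. Feldman, V., Kale, S., Raman, V., Talwar, K., Tewari, A.: A unified framework for probability estimation of data-dependent events. arXiv:2610.41244 (2026)
6. Goldberg, L.R., Gurdogan, H., Kercheval, A.: Portfolio optimization via strategy-specific eigenvector shrinkage. Manuscript, version of April 21, 2024
7. Goldberg, L.R., Kercheval, A.N.: James-Stein for the leading eigenvector. Proceedings of the National Academy of Sciences **120**(2) (2023)
8. Goldberg, L.R., Papanicolaou, A., Shkolnik, A.: The dispersion bias. SIAM Journal on Financial Mathematics **13**(2), 521–550 (2022)
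9. Gurdogan, H., Kercheval, A.: Multi anchor point shrinkage for the sample covariance matrix. SIAM Journal on Financial Mathematics **13**(3), 1112–1143 (2022)
10. Gurdogan, H., Shkolnik, A.: The quadratic optimization bias of large covariance matrices. arXiv:2410.03053 (2024)
11. Hébert-Johnson, Ú., Kim, M.P., Reingold, O., Rothblum, G.N.: Multicalibration: calibration for the (computationally-identifiable) masses. In: Proc. ICML (2018)
12. Kotlarski, I.: On characterizing the gamma and the normal distribution. Pacific Journal of Mathematics **20** (1967)
13. Leiner, J., Duan, B., Wasserman, L., Ramdas, A.: Data fission: splitting a single data point. Journal of the American Statistical Association **120** (2025)
14. Markowitz, H.: Portfolio selection. The Journal of Finance **7**(1) (1952)
15. Oliveira, N.L., Lei, J., Tibshirani, R.J.: Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. arXiv:2111.09447 (2021)
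16. Robbins, H.: An empirical Bayes approach to statistics. In: Proc. Third Berkeley Symp. Math. Stat. Prob., vol. 1 (1956)
17. Seong, G., Hong, S., Jung, S.: Augmented James–Stein estimation for leading eigenvectors and eigenspaces in high dimensions. arXiv:2609.34315 (2026)
18. Shkolnik, A.: James-Stein estimation of the first principal component. Stat **11**(1) (2022)
19. Shkolnik, A., Kercheval, A., Gurdogan, H., Goldberg, L.R., Bar, H.: Portfolio selection revisited. Annals of Operations Research (2025)
20. Strohmer, T., Vershynin, R.: A randomized Kaczmarz algorithm with exponential convergence. Journal of Fourier Analysis and Applications **15** (2009)
21. Tian, X.: Prediction error after model search. The Annals of Statistics **48** (2020)
22. Yoon, D., Jung, S.: Adaptive reference-guided estimation of principal component subspace in high dimensions. arXiv:2411.15899 (2024)
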